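\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\risk}{\mathcal R_{\mathcal F}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\title{Exact Minimax Rates for Private Synthetic Data\\ under Mat\'ern and ReLU Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

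\begin{abstract}
We determine, up to constant factors, the minimax error of $(\eps,\delta)$-differentially private synthetic data for $n$ records in $[-1,1]^d$ under two families of metrics: maximum mean discrepancy with a Mat\'ern kernel of any smoothness $\nu$, and the integral probability metric of norm-bounded two-layer ReLU$^k$ networks. For Mat\'ern kernels and $k=1$, Ding, He and Zhu found the polynomial exponents. Their bounds leave logarithmic gaps, and their mechanisms need $\delta>0$. We close these gaps. Outside the critical cases $\nu=d/2$ and $d=2k+1$, the rate has no logarithm and is attained with pure privacy. In these two cases the pure-privacy rates are $\log^{3/2}(n\eps)/(n\eps)$ and $\log^2(n\eps)/(n\eps)$, respectively, and we also find the exact dependence on $\delta$.
\end{abstract}

\noindent\textbf{Keywords:} differential privacy, synthetic data, minimax rates, Mat\'ern kernels, ReLU networks

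\section{Introduction}

Differential privacy (DP) limits what a published statistic reveals about any one record \cite{DR}. A private synthetic dataset spends the privacy budget once and can then be reused for any number of analyses. Its value depends on how well it reproduces the averages that those analyses need.

\subsection{Private synthetic data and query accuracy}

Let $\Omega=[-1,1]^d$, and let $p_X$ be the empirical measure of a database $X\in\Omega^n$. A class $\cF$ of queries assigns to each finite signed measure $\mu$ the size
\[
 \|\mu\|=\sup_{f\in\cF}\Big|\int f\,d\mu\Big|.
\]
The error of an output $q$ is the integral probability metric (IPM) $\|p_X-q\|$.

Rates for Lipschitz queries appear in \cite{BSV,HVZ}, and rates for smooth queries in \cite{DHZsmooth}. A dimension-free sliced Wasserstein bound is given in \cite{RWM}. For arbitrary finite classes on finite domains, pure privacy is now known to allow error $(n\eps)^{-1/2}$ times logarithms of the two sizes \cite{Fit,Zou}. The closest work to ours is that of Ding, He and Zhu \cite{DHZ}. Their generalized moment matching gives faster rates for several IPMs, including the following two.

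\paragraph{Mat\'ern maximum mean discrepancy (MMD).}
For smoothness $\nu$, the optimal exponent of $1/(n\eps)$ is $\min\{1,\frac12+\frac\nu d\}$ \cite[Theorem~3.3]{DHZ}. The upper bound there exceeds the lower bound by a power of $\log(1/\delta)$, and by a further logarithm of $n\eps$ when $\nu=d/2$.

\paragraph{ReLU networks.}
The optimal exponent is $\min\{1,\frac{d+3}{2d}\}$ \cite[Theorem~3.7]{DHZ}. Here the gap contains five powers of $\log(n\eps)$ and more than five powers of $\log(1/\delta)$.

\medskip
Neither upper bound applies when $\delta=0$. This leaves the question: \emph{which of these logarithms are necessary, and what does pure privacy cost?}

\subsection{Main results}

Write $\risk(n,\eps,\delta)$ for the minimax expected error, defined in Section~\ref{sec:setup}. Put
\[
 N=n\max\{\eps,\delta\},\qquad L=\log(eN),\qquad
 \Lambda=\min\Big\{L,\ \log\frac{e\max\{\eps,\delta\}}{\delta}\Big\},
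\]
with $\Lambda=L$ when $\delta=0$.

\begin{theorem}[Exact minimax rates]\label{thm:main}
Fix $d\ge1$. Let $\cF$ be the Mat\'ern class of smoothness $\nu>0$, or the ReLU$^k$ class for an integer $k\ge1$. In the second case set $\nu=k+\frac12$. For all $n$, $0\le\eps\le1$ and $0\le\delta\le1/16$ with $N\ge2$,
\[
 \risk(n,\eps,\delta)\asymp
 \begin{cases}
 N^{-1/2-\nu/d},&\nu<d/2,\\[2pt]
 L\sqrt\Lambda\,/N,&\nu=d/2,\ \text{Mat\'ern},\\[2pt]
 L^{3/2}\sqrt\Lambda\,/N,&\nu=d/2,\ \text{ReLU}^k,\\[2pt]
 N^{-1},&\nu>d/2.
 \end{cases}
\]
The constants depend only on $d$ and $\cF$.
\end{theorem}

The same rates hold for synthetic datasets of exactly $n$ records. Given a private measure, return the nearest $n$-point empirical measure on a fine public grid. This at most doubles the error, up to an arbitrarily small rounding term.

\paragraph{Computational cost.}
For every Mat\'ern class, and for ReLU$^k$ with $d\le2k+1$, our mechanism uses polynomially many arithmetic operations in $n$. As in \cite{DHZ}, this assumes that $d$ and $\cF$ are fixed and that the public functions can be evaluated. For ReLU$^k$ with $d>2k+1$, our mechanism searches exponentially large nets. There we determine the minimax risk, but we do not attain it in polynomial time.

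\paragraph{Utility rates.}
Table~\ref{tab} compares Theorem~\ref{thm:main} with \cite{DHZ}. Off the critical value their lower bounds are the true rates. At the critical value their lower bounds are too small, even for constant $\delta$.

\begin{table}[ht]
\centering\small
\caption{Bounds up to constants for $\delta\le\eps/16$, with $\alpha=\frac12+\frac\nu d$ and $D=\log(1/\delta)$. The ReLU rows have $k=1$.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Class&Lower bound \cite{DHZ}&Upper bound \cite{DHZ}&Theorem~\ref{thm:main}\\
\midrule
Mat\'ern, $\nu\ne d/2$&$N^{-\min\{1,\alpha\}}$&$(\sqrt D/N)^{\min\{1,\alpha\}}$&$N^{-\min\{1,\alpha\}}$\\
Mat\'ern, $\nu=d/2$&$N^{-1}$&$L\sqrt D/N$&$L\sqrt\Lambda/N$\\
ReLU, $d\ne3$&$N^{-\min\{1,\alpha\}}$&$(LD)^5(\sqrt D/N)^{\min\{1,\alpha\}}$&$N^{-\min\{1,\alpha\}}$\\
ReLU, $d=3$&$N^{-1}$&$(LD)^5\sqrt D/N$&$L^{3/2}\sqrt\Lambda/N$\\
\bottomrule
\end{tabular}
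\end{table}

The other examples in \cite{DHZ} follow by comparison. The Laplace kernel is the case $\nu=1/2$. Its MMD is equivalent to that of their neural tangent kernel, and it dominates sliced Wasserstein-$1$ for $d\ge2$ \cite[Lemmas~E.7 and~F.1]{DHZ}. Gaussian and polynomial MMDs are dominated by the Mat\'ern MMD with $\nu=d$. So their lower bounds for sliced Wasserstein-$1$ and for these two smooth kernels are attained with $\delta=0$.

\paragraph{Earlier logarithmic lower bounds.}
Bairaktari, Dahl and Larsen \cite{BDL} and Harrison and Leeman \cite{HL} recently found the optimal error for private prefix sums. Our critical rates have the same form as the rates in \cite{HL}, and the Mat\'ern case $d=1$, $\nu=1/2$ is essentially their mean-squared problem. We use their scheme: flip a random block of a random database, and locate the block with a clipped martingale score. Telescoping a maximum error over scales also comes from \cite{BDL,HL}.

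For prefix sums, one tree organizes both records and queries, and a record affects one node per level. For ReLU$^k$ queries, a record affects every parameter cell along a hyperplane. We therefore use separate trees for records and parameters, linked by the Radon transform. The error on a parameter cell is measured through polynomial majorants.

\section{Setup and notation}\label{sec:setup}

\begin{definition}[Differential privacy]
A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if $\Prob(\mathcal M(X)\in E)\le e^\eps\Prob(\mathcal M(X')\in E)+\delta$ for all events $E$ and all $X,X'\in\Omega^n$ that differ in one row.
\end{definition}

If $r$ rows differ and $\eps>0$, iteration gives \emph{group privacy}: the same inequality with factor $e^{r\eps}$ and additive term $\delta e^{r\eps}/\eps$.

\paragraph{Notation.}
Let $\cP$ be the set of probability measures on $\Omega$, and let $\cP(G)$ be those supported on $G$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the letters $c,C$, may depend on $d$ and $\cF$. Further dependence is shown by a subscript. We write $\clip(t)=\max\{-1,\min\{1,t\}\}$ and $\alpha=\frac12+\frac\nu d$.

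\paragraph{Query classes.}
The Mat\'ern class is the unit ball of the reproducing kernel Hilbert space of a Mat\'ern kernel with fixed length scale. The formula for its spectral density gives
\begin{equation}\label{eq:sobolev}
 \|\mu\|^2\asymp\int_{\R^d}|\widehat\mu(\omega)|^2(1+|\omega|^2)^{-\nu-d/2}\,d\omega .
\end{equation}
The ReLU$^k$ class is the absolutely convex hull of the neurons
\[
 a_v(x)=\big(v\cdot(1,x)\big)_+^k,\qquad v\in\R^{d+1},\quad\|v\|_1\le1.
\]
Thus $\|\mu\|=\sup_{\|v\|_1\le1}|\int a_v\,d\mu|$. The case $k=1$ is the class studied in \cite{DHZ}.

\paragraph{Minimax risk.}
We set $\risk(n,\eps,\delta)=\inf_{\mathcal M}\sup_X\E\|p_X-\mathcal M(X)\|$, where $\mathcal M$ ranges over $(\eps,\delta)$-DP mechanisms with values in $\cP$. Appendix~\ref{app:main} reduces Theorem~\ref{thm:main} to the range
\begin{equation}\label{eq:range}
 0<\eps\le1,\qquad 0\le\delta\le\eps/16,\qquad N=n\eps\ge2,
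\end{equation}
which is assumed in all the statements below.

\section{Mechanisms and minimax rates}

\subsection{Wavelet moments}\label{sec:wavelet}

Fix a compactly supported orthonormal wavelet basis with regularity and number of vanishing moments greater than $\nu+2d+2$. Let $\psi_{j,i}$, $i\le d_j\lesssim2^{jd}$, be the level-$j$ functions whose supports meet $\Omega$. Level $0$ includes the scaling functions. Put $\phi_{j,i}=2^{-jd/2}\psi_{j,i}$ and $\theta_j(\mu)=(\int\phi_{j,i}\,d\mu)_i$. By \cite[Lemmas~E.1 and~E.2]{DHZ},
\begin{equation}\label{eq:wavelet}
 \sup_{p\in\cP}\|\theta_j(p)\|_1\lesssim1,\qquad
 \|\mu\|^2\asymp\sum_{j\ge0}2^{-2\nu j}\|\theta_j(\mu)\|_2^2\quad\text{for the Mat\'ern class}.
\end{equation}

Let $J=\lceil\log_2N/\min\{\nu,1\}\rceil$. Let $j_*=\lfloor d^{-1}\log_2N\rfloor$ if $\nu<d/2$, and $j_*=0$ otherwise. For $0\le j\le J$, release
\begin{equation}\label{eq:release}
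 Z_j=\theta_j(p_X)+b_j\xi_j,\qquad
 b_j=\frac CN\begin{cases}(1+|j-j_*|)^2,&\nu\ne d/2,\\ \sqrt{L\Lambda},&\nu=d/2.\end{cases}
\end{equation}
The coordinates $\xi_{j,i}$ are independent. They are standard Gaussian if $\nu=d/2$ and $\Lambda<L$, and standard Laplace otherwise. For Mat\'ern classes, this is the construction of \cite{DHZ} with different noise.

\begin{theorem}[Wavelet upper bounds]\label{thm:wavelet}
The release \eqref{eq:release} is $(\eps,\delta)$-DP. It can be postprocessed to attain the rate in Theorem~\ref{thm:main} for every Mat\'ern class, and for ReLU$^k$ when $d\le2k+1$.
\end{theorem}

\subsection{ReLU IPMs above the critical dimension}\label{sec:nets}

When $d>2k+1$ we have $\alpha<1$. The main step is a covering bound with no logarithmic loss.

\begin{theorem}[Entropy in the ReLU$^k$ metric]\label{thm:entropy}
Let $d>2k+1$. For every $s\ge1$, the set $\cP$ can be split into $e^{O(s)}$ parts of diameter $O(s^{-\alpha})$ in the ReLU$^k$ IPM.
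\end{theorem}

Siegel and Xu \cite{SX} proved entropy bounds of this order for convex hulls of neurons in $L^2$. Siegel \cite{Sie} proved uniform approximation rates of the same order. We need entropy in the uniform norm, where simply counting sparse approximants would lose a logarithm.

To use the covers, put $\cD=\cP-\cP$ and $J=\lfloor\log_2N\rfloor$. Theorem~\ref{thm:entropy} provides $\rho_j$-nets $\cN_j\subset\cD$ with $\rho_j\lesssim2^{-\alpha j}$ and $\log|\cN_j|\lesssim2^j$. Set $t_{J+1}=1$ and $A_{J+1}=0$, and for $0\le j\le J$ set
\[
 \eps_j=\frac{\eps}{2(1+J-j)^2},\qquad t_j=\frac{2\log|\cN_j|}{n\eps_j},\qquad A_j=A_{j+1}+t_{j+1}\rho_j .
\]
For a signed measure $z$ of mass one, define
\[
 S_j(z)=\min\{t\ge0:\dist(p_X-z,\,t\cD)\le A_j\}.
\]

\paragraph{Algorithm 1 (successive selection from nets).}
\begin{enumerate}
\item Start from a fixed $z_{J+1}\in\cP$.
\item For $j=J,\dots,0$, draw $z_j$ from the finite set $z_{j+1}+t_{j+1}\cN_j$, with probability proportional to $\exp(-n\eps_jS_j(z_j)/2)$.
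\item Return $q\in\cP$, chosen from $z_0$ alone, with $\|q-z_0\|\le\dist(z_0,\cP)+1/N$.
\end{enumerate}

Each step is an exponential mechanism \cite{MT} over a net, as in \cite{BLR}. The score combines the gauge of \cite{HT} with the inverse-sensitivity idea of \cite{AD}.

\begin{lemma}\label{lem:nets}
For $d>2k+1$, Algorithm~1 is $(\eps,0)$-DP and $\sup_X\E\|p_X-q\|\lesssim N^{-\alpha}$.
\end{lemma}

\subsection{Lower bounds in the critical cases}

The next lemma abstracts the argument of \cite{HL}. Their martingale increments are uniformly bounded. We assume only a mean-square bound, because that is what the Radon transform provides.

\begin{lemma}[Martingale scores]\label{lem:trace}
Fix $A\ge2$, $\beta>0$ and $x_0\in\Omega$, and put $\Delta_x=\delta_x-\delta_{x_0}$. Suppose that for every integer $J\ge1$ and every $\sigma\ge A$ there is a set $\cX\subset\Omega$ of at most $A^J$ points, with the uniform measure and a filtration $\cG_1\subset\dots\subset\cG_{J+1}$, having the following property. To each signed measure $\mu$ of mass zero one can assign, measurably, $\cG_{j+1}$-measurable functions $D_j^\mu$ on $\cX$ with $\E[D_j^\mu\mid\cG_j]=0$, for $1\le j\le J$. With $T^\mu=\sum_jD_j^\mu$, they satisfy:
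\begin{enumerate}
\item[(i)] $\E(D_j^\mu)^2\le A$;
\item[(ii)] $|D_j^{\mu\pm\Delta_x}(z)-D_j^\mu(z)|^2\le A$ for all $x,z\in\cX$;
\item[(iii)] if $\|\mu\|\le\sigma J^\beta/A$, then at least $9/10$ of the points $x\in\cX$ satisfy $|T^{\mu\pm\Delta_x}(x)-T^\mu(x)|\ge J/(A\sigma)$ for both signs.
\end{enumerate}
Then $\risk(n,\eps,\delta)\gtrsim_{A,\beta}L^{\beta+1/2}\sqrt\Lambda/N$ once $N$ is large in terms of $A$.
\end{lemma}

\begin{theorem}[Critical scores]\label{thm:scores}
The hypothesis of Lemma~\ref{lem:trace} holds with $\beta=1/2$ for the Mat\'ern class with $\nu=d/2$. It holds with $\beta=1$ for the ReLU$^k$ class with $d=2k+1$.
\end{theorem}

\appendix

\paragraph{Organization of the appendices.}
Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} from the statements above. Appendix~\ref{app:wavelet} analyzes the wavelet release. Appendix~\ref{app:entropy} proves Lemma~\ref{lem:nets} and Theorem~\ref{thm:entropy}. Appendix~\ref{app:lower} proves Lemma~\ref{lem:trace} and Theorem~\ref{thm:scores}.

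\section{Proof of the main theorem}\label{app:main}

We need one comparison. For $k=1$ it is in \cite[Appendix~G]{DHZ}. In general it is a dual form of a Sobolev embedding from \cite{MSX}.

\begin{lemma}\label{lem:compare}
The Mat\'ern MMD with $\nu=k+\frac12$ is at most a constant times the ReLU$^k$ IPM.
\end{lemma}

\begin{proof}
Let $\|\mu\|$ denote the ReLU$^k$ norm. For a unit vector $e$, the function $g(t)=\int(t-e\cdot x)_+^k\,d\mu(x)$ is $O(\|\mu\|)$ on $[-2\sqrt d,2\sqrt d]$. The projection of $\mu$ on $e$ equals $g^{(k+1)}/k!$ and is supported in $[-\sqrt d,\sqrt d]$. Multiplying test functions by a cutoff and integrating by parts bounds its $H^{-k-1}(\R)$ norm:
\[
 \int_\R|\widehat\mu(ue)|^2(1+u^2)^{-k-1}\,du\lesssim\|\mu\|^2.
\]
Now use polar coordinates in \eqref{eq:sobolev}, together with $|u|^{d-1}(1+u^2)^{-\nu-d/2}\le(1+u^2)^{-k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
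Assume \eqref{eq:range} first. The upper bounds are Theorem~\ref{thm:wavelet} and Lemma~\ref{lem:nets}.

By \cite[Theorem~3.3]{DHZ}, the Mat\'ern risk is at least $c(n\eps)^{-\min\{1,\alpha\}}$ whenever $n\eps\ge2$, $0<\eps\le1$ and $0\le\delta\le(e^\eps-1)/(8(e-1))$. This range contains \eqref{eq:range}. Lemma~\ref{lem:compare} transfers the bound to ReLU$^k$. That settles $\nu\ne d/2$, and also $\nu=d/2$ for bounded $N$. For $\nu=d/2$ and large $N$, combine Lemma~\ref{lem:trace} with Theorem~\ref{thm:scores}.

Now let $\eps/16<\delta\le1/16$, so that $N\asymp n\delta$ and $\Lambda\asymp1$. Any $(\eps',\delta')$-DP mechanism is $(0,\eps'+\delta')$-DP. Hence
\[
 \risk(n,16\delta,\delta)\le\risk(n,\eps,\delta)\le\risk(n,\delta/2,\delta/32).
\]
Both outer terms fall under \eqref{eq:range}, unless $n\delta/2<2$. In that case $N$ is bounded and the trivial upper bound $O(1)$ suffices.
\end{proof}

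\section{Proofs for the wavelet release}\label{app:wavelet}

This appendix proves Theorem~\ref{thm:wavelet}.

\paragraph{Privacy.}
By \eqref{eq:wavelet}, each level has $\ell_1$ sensitivity $O(1/n)$. With Laplace noise the total privacy loss is $O(\sum_j1/(nb_j))$. This is at most $\eps$ when the constant in \eqref{eq:release} is large.

In the Gaussian case, $\Lambda=\log(e\eps/\delta)$ and the total $\ell_2$ sensitivity is $O(\sqrt L/n)$. So the means for adjacent databases are $m\le\eps/\sqrt{8\Lambda}$ standard deviations apart. The log-likelihood ratio has the law of $m^2/2+mg$, with $g$ standard normal. The additive privacy term is therefore
\[
 \E\big(1-e^{\eps-m^2/2-mg}\big)_+\le\E(mg-\eps/2)_+\le me^{-\eps^2/(8m^2)}\le\eps e^{-\Lambda}\le\delta .
\]

\paragraph{Fitting.}
We fit a measure as in \cite[Theorem~1.2]{DHZ}. For Mat\'ern classes, the moments are $(2^{-\nu j}\theta_j)_{j\le J}$ with the Euclidean norm. For ReLU$^k$, they are the averages of $a_v$ for $v$ in a $1/N$-net $V$ of the parameter ball, with the maximum norm. In both cases the IPM is at most a constant times the moment distance, plus $O(1/N)$.

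Given estimated moments, take a probability measure on a grid of polynomial size whose moments are closest to them, up to $1/N$. This is a convex program of polynomial size. By the triangle inequality, the error is at most a constant times the estimation error, plus $O(1/N)$. It remains to estimate the moments.

\paragraph{Mat\'ern moments.}
Using $Z_j$ itself contributes $O(2^{(d-2\nu)j}b_j^2)$ to the mean squared error. The sum over $j\le J$ is $O(N^{-2})$ if $\nu>d/2$, and $O(L^2\Lambda/N^2)$ if $\nu=d/2$.

Let $\nu<d/2$. The levels $j\le j_*$ contribute $O(N^{-2\alpha})$. For $j>j_*$, apply soft thresholding \cite{Don}, $\eta_\tau(z)=\operatorname{sgn}(z)(|z|-\tau)_+$, with $\tau=\tau_j=d(j-j_*)b_j$. For real $\theta$ and $\xi$,
\[
 |\eta_\tau(\theta+\xi)-\theta|\le\min\{|\theta|,2\tau\}+(|\xi|-\tau)_+ .
\]
This is immediate for $|\xi|\le\tau$, and extends because $\eta_\tau$ is $1$-Lipschitz. With \eqref{eq:wavelet} it gives
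\[
 \E\|\eta_{\tau_j}(Z_j)-\theta_j(p_X)\|_2^2\lesssim\tau_j+2^{jd}b_j^2e^{-\tau_j/b_j}\lesssim(1+j-j_*)^4/N.
\]
Multiplying by $2^{-2\nu j}$ and summing over $j>j_*$ again gives $O(N^{-2\alpha})$.

\paragraph{ReLU$^k$ moments.}
Put $\lambda_{j,i}(v)=2^{jd}\int_{\R^d}a_v\phi_{j,i}$. These coefficients are $O(1)$-Lipschitz in $v$. For $j\ge1$, vanishing moments give $\lambda_{j,i}(v)=0$ unless the hyperplane $v\cdot(1,x)=0$ meets the convex hull of the support of $\phi_{j,i}$. This happens for $O(2^{j(d-1)})$ indices, and then $|a_v|\lesssim2^{-jk}$ on the support. So for all $j\ge0$,
\[
 \|\lambda_j(v)\|_\infty\lesssim2^{-jk},\qquad\|\lambda_j(v)\|_2^2\lesssim2^{j(d-1-2k)}.
\]
The expansion $a_v=\sum_{j,i}\lambda_{j,i}(v)\phi_{j,i}$ thus converges uniformly on $\Omega$, and the levels above $J$ contribute $O(1/N)$. We estimate $\int a_v\,dp_X$ by $\sum_{j\le J}\lambda_j(v)\cdot Z_j$.

For a set of $M$ vectors $\lambda$ and either noise law, Bernstein's inequality gives
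\begin{equation}\label{eq:bernstein}
 \E\max_\lambda|\lambda\cdot\xi|\lesssim\sqrt{\log(2M)}\,\max_\lambda\|\lambda\|_2+\log(2M)\max_\lambda\|\lambda\|_\infty .
\end{equation}
If $d=2k+1$, apply this to all levels together, with $v\in V$. The right side is $O(L)$, so the error is $O(L\sqrt{L\Lambda}/N)$.

If $d<2k+1$, apply \eqref{eq:bernstein} to level $j$ on a parameter net of mesh $2^{-j(d+1)}$. Passing from this net to all $v$ costs $O(2^{-j})$ by the Lipschitz bound. Hence $\E\sup_v|\lambda_j(v)\cdot\xi_j|\lesssim(1+j)2^{-j/2}$, and the total error is $O(1/N)$. \qed

\section{ReLU IPMs above the critical dimension}\label{app:entropy}

\subsection{Analysis of Algorithm 1}

\begin{proof}[Proof of Lemma~\ref{lem:nets}]
The set $\cD$ is convex, symmetric and bounded, and it absorbs every signed measure of mass zero. So $S_j$ is well defined. Replacing a row moves $p_X$ by an element of $\cD/n$, and thus changes $S_j$ by at most $1/n$. Step $j$ is therefore $\eps_j$-DP for every history, and $\sum_j\eps_j\le\eps$.

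Put $u_j=(S_j(z_j)-t_j)_+$, so that $u_{J+1}=0$. The measure $p_X-z_{j+1}$ is within $A_{j+1}$ of $t_{j+1}\cD+u_{j+1}\cD$. It is therefore within $A_j$ of $t_{j+1}\cN_j+u_{j+1}\cD$. Thus some candidate at step $j$ has score at most $u_{j+1}$. Comparing with its weight gives, conditionally on the past,
\[
 \Prob\{S_j(z_j)>u_{j+1}+t_j+t\}\le|\cN_j|e^{-n\eps_j(t_j+t)/2}=e^{-n\eps_jt/2}\qquad(t\ge0).
\]
Hence $\E u_j\le\E u_{j+1}+2/(n\eps_j)$, and $\E u_0\lesssim L^3/N$. Since $\alpha<1$,
\[
 \E\|p_X-z_0\|\le A_0+C(t_0+\E u_0)
 \lesssim N^{-\alpha}+\frac1N\sum_{j<J}(J-j)^22^{(1-\alpha)j}+\frac{L^3}N\lesssim N^{-\alpha}.
\]
Finally, $\|p_X-q\|\le2\|p_X-z_0\|+1/N$.
\end{proof}

\subsection{From shattering to covering}

A set $K\subset\R^Q$ \emph{$\tau$-shatters} a set $I$ of coordinates if there are levels $y_i$ with the following property. For every $I'\subset I$, some $z\in K$ has $z_i\ge y_i+\tau$ on $I'$ and $z_i\le y_i-\tau$ on $I\setminus I'$. Let $\operatorname{fat}(\tau)$ be the largest size of such an $I$. Let $\mathsf H(K,\tau)$ be the logarithm of the least number of parts of $\ell_\infty$ diameter at most $\tau$ into which $K$ can be split.

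Bounds of the following kind are due to Rudelson and Vershynin \cite{RV}. We give a short proof by the halving argument of Alon, Hanneke, Holzman and Moran \cite{AHHM}.

\begin{lemma}\label{lem:fat}
For bounded $K\subset\R^Q$, $\tau>0$ and $0<\gamma<1$,
\[
 \mathsf H(K,3\tau)\lesssim_\gamma Q^{1-\gamma}\sum_{i\ge0}\operatorname{fat}\big((4/3)^i\tau\big)^\gamma .
\]
\end{lemma}

\begin{proof}
By iteration, it suffices to split a subset of $K$ lying in $y+[-2\tau,2\tau]^Q$ into parts of diameter at most $3\tau$, at logarithmic cost $O_\gamma(Q^{1-\gamma}\operatorname{fat}(\tau)^\gamma)$.

Give coordinate $i$ of $z$ the label $1$ if $z_i\ge y_i+\tau$, the label $0$ if $z_i\le y_i-\tau$, and no label otherwise. For a set $W$ of vectors, let $s(W)$ count the coordinate sets that $W$ shatters at the levels $y$. Let $W_{i,b}$ consist of the vectors with label $b$ at $i$. Then
\[
 s(W)\ge s(W_{i,0})+s(W_{i,1}).
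\]
Indeed, a set shattered by either part avoids $i$. If both parts shatter it, then $W$ also shatters its union with $\{i\}$.

Given $z$, scan the coordinates in order, starting with $W$ equal to the whole subset. At $i$, guess the label $b$ that maximizes $s(W_{i,b})$, with ties going to $0$. If $z$ has the opposite label, record $i$, correct the guess, and replace $W$ by $W_{i,1-b}$. Each correction at least halves $s(W)$, and $z$ stays in $W$. So at most $u=\log_2\sum_{i\le\operatorname{fat}(\tau)}\binom Qi$ coordinates are recorded.

The recorded set determines all the corrected guesses. Each corrected guess confines $z_i$ to an interval of length $3\tau$. Thus $\sum_{i\le u}\binom Qi$ parts suffice. To finish, apply twice the bound $\log\sum_{i\le m}\binom Qi\lesssim_\gamma m^{\sqrt\gamma}Q^{1-\sqrt\gamma}$.
\end{proof}

\subsection{Halfspace averages}

We use Haussler's packing lemma in the following form \cite{Hau}, \cite[Section~5.3]{Mat}. If a set system has $O(m^d)$ traces on every $m$ points, then for each finitely supported probability $\pi$ and $0<\tau\le1$ it has a $\tau$-net of size $O(\tau^{-d})$ in $L^1(\pi)$. This applies to halfspaces in $\R^d$. It also applies to the dual system, since $m$ halfspaces give $O(m^d)$ membership patterns.

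\begin{lemma}\label{lem:halfspace}
Let $G\subset\R^d$ be finite and $0<t\le1$. Then $\cP(G)$ can be split into
\[
 \exp O\big(t^{-2d/(d+1)}+t^{-1}\log^2(2|G|)\big)
\]
parts such that $|p(H)-p'(H)|\lesssim t$ for all $p,p'$ in the same part and all open halfspaces $H$.
\end{lemma}

\begin{proof}
\emph{Step 1: A sparse reference measure.}
Let $q$ be the empirical measure of $m_0=\lceil Ct^{-1}\log(2|G|)\rceil$ samples from $p$. Use Chernoff's bound and a union bound over the $O(|G|^{2d})$ pairs of traces. With positive probability,
\begin{equation}\label{eq:proxy}
 p(H\triangle H')\le2q(H\triangle H')+t\qquad\text{for all }H,H'.
\end{equation}
There are at most $|G|^{m_0}$ possible $q$, which accounts for the second term of the bound. From now on, fix $q$ and consider only those $p$ that satisfy \eqref{eq:proxy}.

Let $l_1=\lceil\log_2(1/t)\rceil$ and $V_0=\{\varnothing\}$. For $1\le l\le l_1$, let $V_l$ be a $2^{-l}$-net of halfspaces in $L^1(q)$, of size $O(2^{ld})$. Assign to each $H\in V_l$ a nearest $H^-\in V_{l-1}$. Then $p(H\triangle H^-)\le6\cdot2^{-l}$. Let $K_l$ be the set of vectors $(p(H)-p(H^-))_{H\in V_l}$.

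Every halfspace differs from its nearest member of $V_{l_1}$ on a set of $p$-measure at most $3t$. By telescoping, it suffices to split each $K_l$ into parts of diameter $\tau_l$, where $\sum_l\tau_l\lesssim t$.

\emph{Step 2: Shattering at one level.}
Fix $l$ and put $h=2^{-l}$. We claim that $K_l$ satisfies
\begin{equation}\label{eq:fat}
 \operatorname{fat}(\tau)\lesssim_\gamma(h/\tau^2)^\gamma h^{-d(1-\gamma)}\qquad(\tau>0,\ 0<\gamma<1).
\end{equation}
Since $\operatorname{fat}(\tau)\le|V_l|\lesssim h^{-d}$, it is enough to treat $\gamma$ close to $1$. Smaller values follow by taking a geometric mean. So assume $\gamma/2>d(1-\gamma)$. We use Maurey's sampling method at several scales, a standard approach to the entropy of convex hulls \cite{BP,SX}.

Let $I\subset V_l$ be nonempty and $\tau$-shattered. Give $\R^I$ the root-mean-square norm $|\cdot|$. For $x\in G$, put $c_x=(\mathbf1_H(x)-\mathbf1_{H^-}(x))_{H\in I}$, so that $\int|c_x|^2dp\le6h$. The quantity $|c_x-c_y|^2$ is at most four times the fraction of the $2|I|$ halfspaces that separate $x$ from $y$. By the dual packing lemma, $\{c_x\}$ has a net of radius $(2^{-i}h)^{1/2}$ and size $M_i\lesssim(2^i/h)^d$ for each $i\ge0$.

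For large $i$ the net is the whole set. Start there, and repeatedly move to a nearest point of the next coarser net. This gives a finite sum $c_x=\sum_{i\ge0}c_x^{(i)}$, chosen independently of $p$, in which $c^{(i)}$ takes at most $M_i$ values and
\[
 \int|c_x^{(i)}|^2\,dp\lesssim2^{-i}h .
\]
For $i\ge1$ this bound holds pointwise. For $i=0$ it follows from $|c_x-c_x^{(0)}|\lesssim\sqrt h$.

Put $m=C_1h/\tau^2$ and $m_i=\lfloor2^{-i/2}m\rfloor$. By sampling from $p$, some average of $m_i$ values of $c^{(i)}$ lies within $O(2^{-i/4}\sqrt{h/m})$ of $\int c_x^{(i)}dp$. When $m_i=0$, the zero vector has this accuracy. For large $C_1$, the sum of these vectors is within $\tau/4$ of $\int c_x\,dp$. The logarithm of the number of possible sums is at most
\[
 \sum_i\log\binom{M_i+m_i}{m_i}\lesssim_\gamma\sum_im_i^\gamma M_i^{1-\gamma}\lesssim_\gamma m^\gamma h^{-d(1-\gamma)}.
\]
Two witnesses of the shattering that share a sum are within $\tau/2$ of each other. Their patterns then differ in at most $|I|/16$ places. So there are at least $e^{c|I|}$ sums, which proves \eqref{eq:fat}.

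\emph{Step 3: Summing the levels.}
Apply Lemma~\ref{lem:fat} and \eqref{eq:fat}, both with exponent $\sqrt\gamma$. This shows that $\mathsf H(K_l,\tau)$ also obeys the bound \eqref{eq:fat}. Choose an integer $l_*$ with $2^{-l_*}\asymp t^{2/(d+1)}$. For $l=l_*+i$, put $\tau_l=t/(1+|i|)^2$. Then
\[
 \mathsf H(K_l,\tau_l)\lesssim_\gamma t^{-2d/(d+1)}(1+|i|)^4\,2^{i(d-(d+1)\gamma)} .
\]
Take $(d+1)\gamma=d+\frac12$ for $i>0$, and $(d+1)\gamma=d-\frac12$ for $i\le0$. The last factor becomes $2^{-|i|/2}$, so the sum over $l$ is $O(t^{-2d/(d+1)})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}

Round to a grid $G$ of mesh $1/s$ and size $O(s^d)$. This moves each measure by $O(1/s)\le O(s^{-\alpha})$, so it suffices to split $\cP(G)$. Put $t=s^{-(d+1)/(2d)}$. Since $d\ge2$, Lemma~\ref{lem:halfspace} uses $e^{O(s)}$ parts.

For each monomial $P$ of degree at most $k$, write $P\,dp=c_1\,dp_1-c_2\,dp_2$ with $c_1,c_2\in[0,1]$ and $p_1,p_2\in\cP(G)$. Classify $p$ by the parts containing $p_1,p_2$, and by $c_1,c_2$ to precision $t$, for every $P$. This gives $e^{O(s)}$ classes. Within a class, $|\int_HP\,d(p-p')|\lesssim t$ for all $P$ and $H$.

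Fix a representative $p'$ of a class. For $p$ in that class, put $F_p(v)=\int a_v\,d(p-p')$ for $v\in\R^{d+1}$. Its weak derivatives of order $k$ have the form $k!\int_HP\,d(p-p')$, so they are $O(t)$. Its lower derivatives vanish at $0$. Hence $F_p$ has $C^{k-1,1}$ norm $O(t)$ on each facet of $[-1,1]^{d+1}$.

By the Kolmogorov--Tikhomirov theorem \cite{KT}, the unit ball of $C^{k-1,1}([-1,1]^d)$ can be split into $e^{O(s)}$ parts of uniform diameter $s^{-k/d}$. Refine each class accordingly on every facet. By homogeneity, the supremum over the facets dominates the IPM. The resulting $e^{O(s)}$ parts have diameter $O(ts^{-k/d})=O(s^{-\alpha})$. \qed

\section{Proofs of the critical lower bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:trace}}

Choose
\[
 J=\Big\lfloor\frac{\log N}{2\log A}\Big\rfloor,\quad
 s=\min\Big\{\frac J{1760A^5},\log\frac\eps{4\delta}\Big\},\quad
 r=\Big\lfloor\frac s\eps\Big\rfloor,\quad
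 t=\sqrt{440AJs},\quad\sigma=\frac J{2At}.
\]
For large $N$ we have $s\ge1$, $s\asymp_A\Lambda$ and $\sigma\ge A$. Also $r|\cX|\le s\sqrt N/\eps\le n$.

Put $V^\mu=\sum_j\big((D_j^\mu)^2+\E[(D_j^\mu)^2\mid\cG_j]\big)$, and define
\[
 \mathcal E(\mu)=\{x\in\cX:\ |T^\mu(x)|\ge t,\ V^\mu(x)\le44AJ\}.
\]
This set is always small, by the self-normalized bound of \cite{BT}. To see this directly, note that $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$. Successive conditioning then gives $\E\exp(\lambda T^\mu-\lambda^2V^\mu/2)\le1$. With $\lambda=\pm t/(44AJ)$, Markov's inequality yields
\begin{equation}\label{eq:null}
 \Prob_x\{x\in\mathcal E(\mu)\}\le2e^{-t^2/(88AJ)}=2e^{-5s}\qquad\text{for every }\mu .
\end{equation}

Now suppose $\|\mu\|\le\sigma J^\beta/A$. By (i), each of the events $|T^\mu|>t$ and $V^\mu>20AJ$ has probability at most $1/10$. By (ii), $V^{\mu\pm\Delta_x}\le2V^\mu+4AJ$. The shift in (iii) is at least $2t$. Therefore
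\begin{equation}\label{eq:alt}
 \Prob_x\{x\in\mathcal E(\mu+\Delta_x)\cap\mathcal E(\mu-\Delta_x)\}\ge7/10 .
\end{equation}

For $u\in\{0,1\}^\cX$, let $X^u$ have a block of $r$ rows for each $x\in\cX$. The block holds copies of $x$ if $u_x=1$, and copies of $x_0$ otherwise. All remaining rows equal $x_0$. Put $\mu(u,z)=\frac nr(p_{X^u}-z)$.

Draw $u$ and $x$ uniformly and independently, and let $u'$ be $u$ with bit $x$ flipped. Let $Z=\mathcal M(X^u)$ and $Z'=\mathcal M(X^{u'})$ for an $(\eps,\delta)$-DP mechanism $\mathcal M$. Each of the pairs $(u,Z)$ and $(u',Z')$ is independent of $x$, and $\mu(u',Z)=\mu(u,Z)\pm\Delta_x$. Use \eqref{eq:alt}, then group privacy for fixed $(u,x)$, then \eqref{eq:null}:
\begin{align*}
 \tfrac7{10}\,\Prob\{\|\mu(u,Z)\|\le\sigma J^\beta/A\}
 &\le\Prob\{x\in\mathcal E(\mu(u',Z))\}\\
 &\le e^s\,\Prob\{x\in\mathcal E(\mu(u',Z'))\}+\tfrac14
 \le2e^{-4}+\tfrac14<\tfrac7{20}.
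\end{align*}
So $\|\mu(u,Z)\|>\sigma J^\beta/A$ with probability at least $1/2$. It follows that
\[
 \E\|p_{X^u}-Z\|\ge\frac{r\sigma J^\beta}{2An}\gtrsim_A\frac{\sqrt s\,J^{\beta+1/2}}N .
\]
Since $J\asymp_AL$ and $s\asymp_A\Lambda$, this proves the lemma. \qed

\subsection{Mat\'ern kernels}

Let $\nu=d/2$ and $x_0=(-1,\dots,-1)$. On $[0,1]^d$, let $\eta(y)=\operatorname{sgn}(y_1-\frac12)$. Choose $j_0\ge1$ and $\varphi\in C_c^\infty((0,1)^d)$ such that $0\le\varphi\eta\le1$, and $\varphi\eta=1$ on a union of dyadic cubes of side $2^{-j_0}$ with volume at least $39/40$. For a dyadic cube $I$, let $\eta_I,\varphi_I$ be these functions rescaled to $I$, with unchanged height. Put $c_I(\mu)=\int\varphi_I\,d\mu$.

Let $\cX$ be the centers of the dyadic cubes of side $2^{-J-j_0}$ in $[0,1]^d$. Let $\cG_j$ be generated by the cubes of side $2^{-j}$. If $I$ is the cube of side $2^{-j}$ containing $x$, set
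\[
 D_j^\mu(x)=\clip(c_I(\mu)/\sigma)\,\eta_I(x).
\]
These are martingale differences bounded by $1$. So (i) and (ii) hold for $A\ge4$.

For (iii), put $m_j^2=2^{-jd}\sum_Ic_I(\mu)^2$ and $f_j=2^{-jd}\sum_Ic_I(\mu)\varphi_I$, with sums over level $j$. The supports within a level are disjoint, so $\|f_j\|_{H^{d\pm1}}\lesssim2^{\pm j}m_j$. Thus $f=\sum_{j=1}^Jf_j$ satisfies
\[
 \|f\|_{H^d}^2\le2\sum_{i\le j}\|f_i\|_{H^{d+1}}\|f_j\|_{H^{d-1}}\lesssim\sum_{i\le j}2^{i-j}m_im_j\lesssim\sum_jm_j^2 .
\]
By \eqref{eq:sobolev}, $\sum_jm_j^2=\int f\,d\mu\lesssim\|f\|_{H^d}\|\mu\|$. Hence $\sum_jm_j^2\lesssim\|\mu\|^2\le\sigma^2J/A^2$.

Call level $j$ bad for $x$ if the cube $I\ni x$ has $|c_I(\mu)|>\sigma/2$ or $\varphi_I(x)\eta_I(x)\ne1$. For large $A$, the expected number of bad levels is at most $CJ/A^2+J/40\le J/20$. So at least $9/10$ of the points have at most $J/2$ bad levels.

Adding $\pm\Delta_x$ changes $c_I$ by $\pm\varphi_I(x)$. Because $\clip$ is monotone, $\pm(D_j^{\mu\pm\Delta_x}-D_j^\mu)(x)\ge0$ at every level. It equals $1/\sigma$ at every level that is not bad. This proves (iii) with $\beta=1/2$. \qed

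\subsection{ReLU IPMs}

Let $d=2k+1$, $x_0=0$ and $Q=[\frac1{8d},\frac1{4d}]^d$. Write points of $\R^d$ as $y=(y',y_d)$. For $y\in[0,1]^d$, put
\[
 \ell_x(y')=x'\cdot y'+x_d,\qquad g_x(y)=(y_d-\ell_x(y'))_+^k,\qquad F_\mu(y)=\int g_x(y)\,d\mu(x).
\]
As a function of $x$, $g_x(y)$ is a neuron whose parameter has $\ell_1$ norm at most $d+1$. So $\sup|F_\mu|\lesssim\|\mu\|$. Note that $g_{x_0}(y)=y_d^k$ is a polynomial on $[0,1]^d$.

Let $B$ be a large multiple of $8d$, and put $b=B^2$. Until $B$ is fixed in Step~5, no constant depends on it. The level-$j$ cubes are the closed $b$-adic cubes of side $h_j=b^{-j}$ in $[0,1]^d$. We write $h=h_j$ when the level is clear.

Say that $x\in Q$ \emph{crosses} a cube $I$ if the graph of $\ell_x$ meets $I$. Over the base of a cube, $\ell_x$ differs from its central value by at most $h/8$. This has two consequences:
\begin{enumerate}
\item[(a)] each $x\in Q$ crosses at most $2h^{-(d-1)}=2h^{-2k}$ cubes of level $j$;
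\item[(b)] for fixed $I$ and $x'$, the values of $x_d$ for which $x$ crosses $I$ lie in an interval of length $2h$.
\end{enumerate}

\paragraph{Step 1: Coefficients from polynomial majorants.}
For a cube $I$ and a continuous function $F$, define
\[
 M_I(F)=\inf\{\avg_IP:\ P\text{ a polynomial of degree at most }k,\ P\ge F\text{ on }I\}.
\]
This functional is monotone, and $|M_I(F)|\le\sup|F|$. For $P$ of degree at most $k$, it satisfies $M_I(F+P)=M_I(F)+\avg_IP$.

Fix a smooth $\varphi(y)=\rho_0(y')\rho(y_d)$, compactly supported in $(-\frac12,\frac12)^d$, with $\int\rho_0=1$ and $\rho^{(k)}=1$ on $[-\frac14,\frac14]$. Let $\nabla_bf(y)=b(f(y+e_d/b)-f(y))$. Write $y_I$ for the center of $I$. For each of the $b^d$ children $I'$ of $I$, put $w_{I'}=(\nabla_b^d\varphi)((y_{I'}-y_I)/h)$. These weights are $O(1)$.

For large $b$, the function $\nabla_b^d\varphi$ is supported in $(-\frac12,\frac12)^d$. If $P$ has degree at most $k$, then $\avg_{I'}P$ is a polynomial in $y_{I'}$ of degree at most $k<d$. Summation by parts therefore gives $\sum_{I'}w_{I'}\avg_{I'}P=0$. Define
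\[
 c_I(\mu)=b^{-d}\sum_{I'}w_{I'}M_{I'}(F_\mu).
\]
If $P\ge F_\mu$ on $I$, then $c_I(\mu)=b^{-d}\sum_{I'}w_{I'}(M_{I'}(F_\mu)-\avg_{I'}P)$, and every bracket is nonpositive. Taking the infimum over $P$ gives
\[
 |c_I(\mu)|\lesssim M_I(F_\mu)-b^{-d}\sum_{I'}M_{I'}(F_\mu).
\]
After averaging over each level, the right side telescopes. Thus
\begin{equation}\label{eq:telescope}
 \sum_{j=1}^Jh_j^d\sum_{I\text{ of level }j}|c_I(\mu)|\lesssim\|\mu\| .
\end{equation}

\paragraph{Step 2: The effect of one record.}
Put $\varphi_I(y)=\varphi((y-y_I)/h)$. Integrating by parts $k+1$ times, and using $d-k-1=k$, gives
\begin{equation}\label{eq:kappa}
 \kappa_I(x):=\int(\partial_d^d\varphi_I)\,g_x\,dy=(-1)^{k+1}k!\int_{\R^{d-1}}(\partial_d^k\varphi_I)(y',\ell_x(y'))\,dy' .
\end{equation}
Hence $|\kappa_I|\lesssim h^k$, the gradient of $\kappa_I$ is $O(h^{k-1})$, and $\kappa_I(x)=0$ unless $x$ crosses $I$.

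If $x\in Q$ does not cross $I$, then $g_x-g_{x_0}$ is a polynomial of degree at most $k$ on $I$. In that case $c_I(\mu\pm\Delta_x)=c_I(\mu)$.

If $x$ crosses $I$, then $g_x=O(h^k)$ on $I$, and $g_x$ oscillates by $O(h^k/b)$ on each child. By monotonicity,
\[
 M_{I'}(F\pm g_x)-M_{I'}(F)=\pm\avg_{I'}g_x+O(h^k/b)
\]
for every $F$. Moreover $w_{I'}=h^d\partial_d^d\varphi_I+O(1/b)$ on $I'$, and $g_{x_0}$ has no effect on $c_I$. So, uniformly in $\mu$,
\begin{equation}\label{eq:response}
 c_I(\mu\pm\Delta_x)-c_I(\mu)=\pm\kappa_I(x)+O(h^k/b).
\end{equation}

\paragraph{Step 3: Two estimates at each level.}
With sums over the cubes of one level, we claim that
\begin{equation}\label{eq:two}
 \sum_I\kappa_I(x)^2\ge c_1>0\quad(x\in Q),\qquad\qquad
 \Big\|\sum_I\zeta_I\kappa_I\Big\|_{L^2(\R^d)}\lesssim1\quad(|\zeta_I|\le1).
\end{equation}

For the first bound, suppose $|\ell_x(y_I')-y_{I,d}|\le h/8$. Then $|\ell_x-y_{I,d}|\le h/4$ over the whole base of $I$, so \eqref{eq:kappa} gives $|\kappa_I(x)|=k!\,h^k$. Moving the base one step in the first coordinate raises the central value of $\ell_x$ by an amount in $[\frac h{8d},\frac h{4d}]$. All values of $\ell_x$ lie in $(0,1)$, and the heights of the cube centers are $h$ apart. So among any $8d+1$ consecutive bases, one carries such a cube. There are thus at least $ch^{-(d-1)}=ch^{-2k}$ such cubes, which proves the bound.

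The second bound is Plancherel's identity for the Radon transform. Let $f=\sum_I\zeta_I\varphi_I$, so that $\|f\|_{L^2}\lesssim1$. By \eqref{eq:kappa}, the Fourier transform of $\sum_I\zeta_I\kappa_I$ in the variable $x_d$, at frequency $\tau$, has modulus $k!\,|\tau|^k|\widehat f(-\tau x',\tau)|$. The map $x'\mapsto-\tau x'$ has Jacobian $|\tau|^{d-1}=|\tau|^{2k}$. So the squared $L^2$ norm is a constant multiple of $\|f\|_{L^2}^2$.

\paragraph{Step 4: A martingale on the records.}
Let $\cG_j$ be generated by the partition of $Q$ into cubes of side $Bh_j$. The cells of $\cG_{j+1}$ then have side $h_j/B$. Let $\E_j$ denote Lebesgue averaging over the cells of $\cG_j$. For $I$ of level $j$, put
\[
 \widetilde\kappa_I=\E_{j+1}\kappa_I-\E_j\kappa_I .
\]
The gradient bound gives $|\E_{j+1}\kappa_I-\kappa_I|\lesssim h^k/B$. By (b), $|\E_j\kappa_I|\lesssim h^k/B$. Hence
\begin{equation}\label{eq:tilde}
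 |\widetilde\kappa_I-\kappa_I|\lesssim h^k/B\quad\text{on }Q.
\end{equation}
Let $\cX$ be the centers of the cells of $\cG_{J+1}$, so that $|\cX|\le B^{3dJ}$. Define
\[
 D_j^\mu=\sum_{I\text{ of level }j}\clip(c_I(\mu)/\sigma)\,\widetilde\kappa_I .
\]
These functions depend continuously on $\mu$ and are constant on the cells of $\cG_{J+1}$. So their averages over $\cX$ agree with their averages over $Q$, and they are martingale differences.

The operator $\E_{j+1}-\E_j$ is an orthogonal projection in $L^2(Q)$, so \eqref{eq:two} gives (i). By (a) and \eqref{eq:response}, adding $\pm\Delta_x$ changes at most $2h^{-2k}$ terms of $D_j^\mu$. Each changes by $O(h^{2k}/\sigma)$ uniformly on $Q$. This gives (ii).

\paragraph{Step 5: The score detects the record.}
Call $I$ bad if $|c_I(\mu)|>\sigma/2$. Let $n_j(x)$ be the number of bad level-$j$ cubes crossed by $x$. If $A$ is large, a cube that is not bad is unclipped both before and after adding $\pm\Delta_x$.

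Consider the terms of $\pm\sigma(D_j^{\mu\pm\Delta_x}-D_j^\mu)(x)$. An uncrossed cube contributes zero. By \eqref{eq:response} and \eqref{eq:tilde}, a crossed cube that is not bad contributes $\kappa_I(x)^2+O(h^{2k}/B)$. A crossed bad cube contributes $O(h^{2k})$. With (a) and \eqref{eq:two}, we obtain
\begin{equation}\label{eq:gain}
 \pm\sigma\big(D_j^{\mu\pm\Delta_x}-D_j^\mu\big)(x)\ge c_1-C/B-Ch_j^{2k}n_j(x).
\end{equation}
Fix $B$ so that $C/B\le c_1/2$.

The grid $\cX$ has spacing at most $h_j$. So by (b), a uniform $x\in\cX$ crosses a given level-$j$ cube with probability $O(h_j)$. Suppose $\|\mu\|\le\sigma J/A$. Since $2k+1=d$, the bound \eqref{eq:telescope} gives
\[
 \E_x\sum_jh_j^{2k}n_j(x)\lesssim\sum_jh_j^d\,\#\{\text{bad cubes of level }j\}\lesssim\frac{\|\mu\|}\sigma\le\frac JA .
\]
Sum \eqref{eq:gain} over $j$ and apply Markov's inequality. For at least $9/10$ of the points $x$, and for both signs,
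\[
 |T^{\mu\pm\Delta_x}(x)-T^\mu(x)|\ge\Big(\frac{c_1}2-\frac CA\Big)\frac J\sigma\ge\frac J{A\sigma},
\]
provided $A\ge B^{3d}$ is large enough. This proves (iii) with $\beta=1$ and completes the proof of Theorem~\ref{thm:scores}. \qed

\begin{thebibliography}{99}\small
\bibitem{AHHM} N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.
\bibitem{AD} H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.
\bibitem{BDL} K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
\bibitem{BP} K. Ball, A. Pajor. The entropy of convex bodies with ``few'' extreme points. London Math. Soc. Lecture Note Ser. 158, 1990.
\bibitem{BT} B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. Ann. Appl. Probab. 18, 2008.
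\bibitem{BLR} A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. J. ACM 60, 2013.
\bibitem{BSV} M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. Probab. Theory Related Fields 189, 2024.
\bibitem{DHZ} R. Ding, Y. He, Y. Zhu. Differentially private synthetic data via generalized moment matching. arXiv:2610.30196, 2026.
\bibitem{DHZsmooth} R. Ding, Y. He, Y. Zhu. Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607, 2026.
\bibitem{Don} D. Donoho. De-noising by soft-thresholding. IEEE Trans. Inform. Theory 41, 1995.
\bibitem{DR} C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci. 9, 2014.
\bibitem{Fit} J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
\bibitem{HT} M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
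\bibitem{HL} C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
\bibitem{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. J. Combin. Theory Ser. A 69, 1995.
\bibitem{HVZ} Y. He, R. Vershynin, Y. Zhu. Algorithmically effective differentially private synthetic data. COLT 2023.
\bibitem{KT} A. N. Kolmogorov, V. M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. Uspekhi Mat. Nauk 14, 1959.
\bibitem{MSX} T. Mao, J. W. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint, 2024.
\bibitem{Mat} J. Matou\v sek. \emph{Geometric Discrepancy}. Springer, 1999.
\bibitem{MT} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem{RWM} L. Rosenblatt, R. T. Witter, C. Musco. Differentially private synthetic data from sliced Chebyshev moments. arXiv:2610.42081, 2026.
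\bibitem{RV} M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. Ann. of Math. 164, 2006.
\bibitem{Sie} J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.
\bibitem{SX} J. W. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.
\bibitem{Zou} Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.
\end{thebibliography}

\end{document}
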